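\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\title{A greedy covering-packing duality between source and channel coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a general channel with finite alphabets and capacity $C$ reproduce a source $U$ within distortion $D$, with probability of excess distortion tending to zero. Agarwal and Mitter proved that $C$ is at least the operational rate-distortion function $R^P_U(D)$ when $U$ is uniform on a type class, the distortion function is permutation invariant, and $R^P_U(D)$ equals its $\liminf$ version $R^P_U(D,\inf)$. A simpler proof is given here. Distortion balls of large probability are deleted one at a time. The deleted balls form a source code, channel codewords are drawn from what remains, and one union bound finishes the argument. Neither types nor symmetry are used, so the proof gives $C\ge R^P_U(D,\inf)$ for every source and every distortion function on finite alphabets.
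\end{abstract}

\section{Introduction}

Consider a channel $b$, with finite input and output alphabets, about which one fact is known. When its input is the block $U^n$ of a source $U$, its output $Y^n$ satisfies
\begin{equation}\label{direct}
\omega_n\triangleq\Pr\left(\frac1n d^n(U^n,Y^n)>D\right)\longrightarrow 0 .
\end{equation}
Call the set of inputs within distortion $nD$ of a word $y$ the \emph{ball} around $y$. Two problems can be posed in terms of these balls.

\begin{itemize}
\item \emph{Covering problem.} Find few balls whose union carries almost all the probability of the source. The least rate at which this can be done is $R^P_U(D)$. If success is required only along a subsequence of block-lengths, the least rate is $R^P_U(D,\inf)$.
\item \emph{Packing problem.} Find many inputs such that, when one of them is sent over $b$, the ball around the output is likely to contain that input and none of the others. The rate of such a family is a lower bound on the capacity $C$ of $b$.
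\end{itemize}

Agarwal and Mitter \cite[Theorem 1]{AM} proved that $C\ge R^P_U(D)$ under three assumptions: the source is uniform on a type class, the distortion function is permutation invariant, and $R^P_U(D)=R^P_U(D,\inf)$. They build a random code for each problem and use symmetry to show that the same probability governs both.

The proof given here runs roughly as follows. Fix a number $L$. While some ball holds more than $1/L$ of probability that is still uncovered, delete that ball. Fewer than $L$ balls are deleted. If $L$ balls are too few to compress the source, a set $S$ of non-negligible probability survives, and every ball meets $S$ in probability at most $1/L$. Draw the channel codewords from $S$. By (\ref{direct}), the transmitted codeword is likely to lie in the ball around the output. If there are far fewer than $L$ codewords, the others are all likely to lie outside it.

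The first two assumptions of \cite{AM} are never used. The third serves only to replace $R^P_U(D,\inf)$ by $R^P_U(D)$ at the end. The proof is operational in the sense of \cite{AM}: it works directly from the definitions of the two rates in terms of codes. It is given in full in Section \ref{main} and uses no outside result.

\section{Literature Survey}

Shannon \cite{Shannon59} compared capacity with the rate-distortion function through their mutual information formulas. Agarwal, Sahai and Mitter \cite{ASM06} introduced the question of sending bits through a channel known only by a guarantee such as (\ref{direct}). They answered it for i.i.d.\ sources and additive distortion by the method of types. Later work treats stationary sources under a mixing condition \cite{AMS17}.

The operational argument with two parallel random codes appears in \cite{ASM09} for i.i.d.\ sources, and in detail in \cite{AM} for the uniform source. Its ingredients are a random channel code, a random source code of constant type, a symmetry identity between two ball probabilities, an optimization over output types, and a comparison of two thresholds. Only the random channel code is kept here. That step is Shannon's random coding \cite{Shannon48} with the decoding rule of \cite{ASM06,AM}, applied to a different codeword distribution.

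Elkayam and Feder \cite{EF} give a short information-spectrum proof of the capacity bound for \emph{sphere packing optimal} sources. They assume that there are sets of probability tending to one which every ball meets in probability at most $2^{-nR(D)+o(n)}$, and they then apply the capacity formula of Verd\'u and Han \cite{VH}. They ask whether the assumption can be relaxed. The set $S$ plays the role of their sets. The point of the present paper is that its probability need only stay away from zero, and that such a set always exists at rates below $R^P_U(D,\inf)$.

For almost lossless transmission, separation for general sources and channels was studied by Vembu, Verd\'u and Steinberg \cite{VVS} and by Han \cite{Han}. The role of rates achievable along a subsequence is known from that work, and no novelty is claimed for the lossless case.

The deletion procedure is a threshold form of the greedy covering method of Johnson \cite{Johnson}, Stein \cite{Stein} and Lov\'asz \cite{Lovasz}. The observation that the uncovered remainder supports a fractional packing underlies Lov\'asz's analysis. Greedy selection of distortion balls has also been used to construct lossy source codes, for example in \cite{SYM}. What is added here is the use of the remainder as the input distribution for the channel $b$.

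\section{Notation and definitions}

The alphabets $\mathcal X$ and $\mathcal Y$ are finite, and rates are non-negative. The block-length $n$ runs through a fixed infinite set of positive integers, and all limits are taken along that set.

A \emph{source} $U=\langle U^n\rangle$ is a sequence of random variables, where $U^n$ has an arbitrary distribution $P_n$ on $\mathcal X^n$. For the \emph{uniform $X$ source} of \cite{AM}, $P_n$ is uniform on the sequences of a given rational type $p_X$, and $n$ runs through the block-lengths at which that type occurs.

A \emph{distortion function} is an arbitrary sequence of maps $d^n:\mathcal X^n\times\mathcal Y^n\to[0,\infty)$. The level $D$ is fixed, and the ball around $y\in\mathcal Y^n$ is
\[
B(y)\triangleq\{x\in\mathcal X^n: d^n(x,y)\le nD\}.
\]

A \emph{general channel} $b=\langle b^n\rangle$ is a sequence of transition probabilities from $\mathcal X^n$ to $\mathcal Y^n$. It \emph{communicates $U$ directly within distortion $D$} if (\ref{direct}) holds, that is, if $\omega_n=\Pr(U^n\notin B(Y^n))\to0$, where $Y^n$ is the output for the input $U^n$.

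Let $\mathcal M^n_R=\{1,\dots,2^{\lfloor nR\rfloor}\}$. A rate $R$ \emph{source code} consists, for each $n$, of an encoder $\mathcal X^n\to\mathcal M^n_R$ and a decoder $\mathcal M^n_R\to\mathcal Y^n$. A rate $R$ \emph{channel code} consists, for each $n$, of an encoder $\mathcal M^n_R\to\mathcal X^n$ and a decoder $\mathcal Y^n\to\mathcal M^n_R\cup\{\text{error}\}$. As in \cite{AM}, the encoder-decoder pair may be drawn at random, and probabilities are then averaged over the draw.

A source code has \emph{excess distortion} when $U^n$ lies outside the ball around its reproduction. $R^P_U(D)$ is the infimum of the rates of source codes whose probability of excess distortion tends to $0$. $R^P_U(D,\inf)$ is the infimum of the rates of source codes for which this probability has $\liminf$ equal to $0$. Thus $R^P_U(D,\inf)\le R^P_U(D)$.

A rate is \emph{reliably achievable} over $b$ if there is a channel code of that rate whose error probability, maximized over the messages, tends to $0$. The \emph{capacity} $C$ is the supremum of these rates.

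\section{Greedy covering-packing duality}\label{main}

\begin{thm}\label{thm}
Let $U$ be any source and $d$ any distortion function on finite alphabets, and let $b$ communicate $U$ directly within distortion $D$. Then every rate $R<R^P_U(D,\inf)$ is reliably achievable over $b$. In particular, if $R^P_U(D)=R^P_U(D,\inf)$, then every rate $R<R^P_U(D)$ is reliably achievable, and $C\ge R^P_U(D)$.
\end{thm}

The last sentence, for the uniform $X$ source and a permutation invariant $d$, is Theorem 1 of \cite{AM}.

\begin{proof}
Fix $R<R'<R^P_U(D,\inf)$, and put $M=2^{\lfloor nR\rfloor}$ and $L=2^{\lfloor nR'\rfloor}$. Then $M/L\to0$.

\emph{Covering:} Start with $S=\mathcal X^n$. As long as some $y$ has $P_n(S\cap B(y))>1/L$, record one such $y$ and replace $S$ by $S\setminus B(y)$. Each step removes more than $1/L$ of probability, so the procedure stops after fewer than $L$ steps. The final set $S_n$ satisfies
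\begin{equation}\label{light}
P_n(S_n\cap B(y))\le \frac1L\qquad\text{for all }y\in\mathcal Y^n .
\end{equation}
Encode each $x\notin S_n$ by a recorded word whose ball contains it, and encode the other inputs arbitrarily. This is a rate $R'$ source code whose probability of excess distortion is at most $P_n(S_n)$. Since $R'<R^P_U(D,\inf)$, it follows that
\begin{equation}\label{mass}
\liminf_{n\to\infty}P_n(S_n)>0 .
\end{equation}

\emph{Packing:} Take $n$ large enough that $P_n(S_n)>0$. Draw codewords $X_1,\dots,X_M$ independently from $P_n(\,\cdot\mid S_n)$. On receiving $y$, output $m$ if it is the only index with $X_m\in B(y)$, and declare an error otherwise.

\emph{Error analysis:} Let message $m$ be sent and let $Z$ be the channel output. An error requires one of two events.
\begin{itemize}
\item $X_m\notin B(Z)$. The pair $(X_m,Z)$ has the distribution of $(U^n,Y^n)$ conditioned on $U^n\in S_n$. So this event has probability at most $\omega_n/P_n(S_n)$.
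\item $X_j\in B(Z)$ for some $j\ne m$. Each such $X_j$ is independent of $Z$. So by (\ref{light}), each $j$ contributes at most $1/(L\,P_n(S_n))$.
\end{itemize}
By the union bound, for every $m$,
\begin{equation}\label{bound}
\Pr(\text{error}\mid m)\le\frac{\omega_n+M/L}{P_n(S_n)} .
\end{equation}
The numerator tends to $0$, and by (\ref{mass}) the denominator stays away from $0$. Hence $R$ is reliably achievable.
\end{proof}

\section{Discussion and recapitulation}

Inequality (\ref{bound}) expresses the duality. Its denominator bounds the failure probability of the source code, so a failure to cover yields a good packing. The source code is deterministic and needs no error calculation. The bound on ball probabilities is the stopping condition of the procedure, whereas earlier proofs obtain such a bound from types \cite{ASM06}, from symmetry \cite{AM}, or by assumption \cite{EF}. The remarks below are not needed for the proof.

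\emph{The technical condition cannot be weakened.} Suppose that some channel $b$ communicates $U$ directly within distortion $D$. Both rate-distortion functions are then finite, because the codebook consisting of all of $\mathcal Y^n$ fails with probability at most $\omega_n$. Let $R>R^P_U(D,\inf)$. There are rate $R$ source codes whose probability of excess distortion tends to $0$ along a subsequence. By fixing a best realization, they may be taken deterministic.

Let $\tilde b^n$ be the source encoder followed by the source decoder on that subsequence, and let $\tilde b^n=b^n$ elsewhere. Then $\tilde b$ also communicates $U$ directly within distortion $D$. On the subsequence it has at most $2^{\lfloor nR\rfloor}$ outputs. A channel code of rate $R''>R$, random or not, therefore has average success probability at most $2^{\lfloor nR\rfloor-\lfloor nR''\rfloor}\to0$ there. So $\tilde b$ has capacity at most $R$. (This counting argument is the one in \cite{ASM09}.)

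Together with Theorem \ref{thm}, this shows that $R^P_U(D,\inf)$ is the infimum of the capacities of the channels satisfying (\ref{direct}), provided there is one. All of them satisfy $C\ge R^P_U(D)$ if and only if $R^P_U(D)=R^P_U(D,\inf)$.

\emph{Compound channels.} The random code does not depend on $b$, which enters (\ref{bound}) only through $\omega_n$. The same random code is thus uniformly reliable over any family of channels for which (\ref{direct}) holds uniformly.

\emph{Deterministic codes.} For a single channel, some realization of the codebook has average error probability at most the right side of (\ref{bound}). Discarding the worse half of its messages leaves a maximal error probability of at most twice that value, and costs $1/n$ in rate. So Theorem \ref{thm} also holds with deterministic codes, which may depend on $b$.

\emph{Separation.} Suppose that an encoder and a decoder carry $U$ over a channel $k$ with vanishing probability of excess distortion. Their composition with $k$ is a general channel satisfying (\ref{direct}), so $k$ has capacity at least $R^P_U(D,\inf)$. Conversely, if the capacity of $k$ exceeds $R^P_U(D)$, a source code followed by a channel code carries $U$ within distortion $D$. When the two rate-distortion functions agree, this is the separation statement of \cite{AM}, now for an arbitrary source.

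\emph{The input distribution.} In \cite{AM} each codeword has the distribution $P_n$ itself, while here it has the distribution $P_n(\,\cdot\mid S_n)$. Theorem 1 of \cite{AM} makes no claim about this, but in its setting the property is easily restored. Replace $S_n$ by its image under a uniformly random permutation of the coordinates, shared by encoder and decoder. This preserves (\ref{light}) and (\ref{mass}), and makes each codeword uniform on the type class.

\appendix
\section{Intuitive explanation of the greedy duality}

This appendix is an illustration and is not part of the proof.

A ball of large probability helps a compressor, because one word then describes many likely inputs. The same ball hinders a channel decoder, because it tends to contain several codewords. The deletion procedure gives all such balls to the compressor and leaves the rest of the space to the channel code.

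For example, take binary alphabets, Hamming distortion, $D=0$ and the noiseless channel, so that balls are single points. Let $U^n$ be the all-zero word with probability $1/2$, and uniform on $\{0,1\}^n$ otherwise. Any $L$ words miss probability at least $(1-L2^{-n})/2$, so $R^P_U(0,\inf)=1$.

Codewords drawn from the source itself are useless here, since about half of them coincide. Nor is there a set of probability tending to one on which all balls are small, since such a set must contain the all-zero word. For $0<R'<1$ and large $n$, the procedure deletes exactly that word. The remaining set has probability close to $1/2$, and codewords drawn from it achieve every rate below $R'$. Conditioning on it multiplies the error bound by about $2$, which does not affect the limit.

\end{document}
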